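\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nA}{n_\text{A}}
\newcommand{\nB}{n_\text{B}}
\newcommand{\tA}{\tau_\text{A}}
\newcommand{\tB}{\tau_\text{B}}
\newcommand{\eA}{\eta_\text{A}}
\newcommand{\eB}{\eta_\text{B}}
\newcommand{\thA}{\theta_\text{A}}
\newcommand{\thB}{\theta_\text{B}}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\hS}{\widehat S}
\newcommand{\hm}{\widehat m}
\DeclareMathOperator{\osc}{osc}

\title{Survey Data Integration for Tail and Quantile Estimation\\ Beyond the Range of the Samples}
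\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-based distribution function estimator of Flood and Mostafa adds fitted values from a probability sample of size $\nA$ to residuals from a nonprobability sample of size $\nB$. They found it unreliable at extreme quantiles. We determine how far into the tail two such samples can reach when the regression errors are independent of the covariates and the probability sample is a simple random sample. For linear regression in fixed dimension, with ignorable selection and well-spread covariates that are bounded or sub-Gaussian, we construct an estimator whose relative error is at most an explicit index, up to logarithmic factors. The bound holds at all thresholds at once and for every error distribution. Wherever the index exceeds a fixed multiple of the parametric rate, a lower bound matches it up to logarithms at each individual population. For some populations, probabilities of nearly $1/(\nA\nB)$ can be estimated without a tail model. Under increasing hazard rates we give a finite-sample confidence band of nearly optimal width. Arbitrary outcome-dependent selection with a bounded ratio of participation probabilities costs a factor that does not depend on the threshold. For H\"older regression a third sample size requirement appears, and we prove that it is sharp beyond the sample range for errors with a power-law endpoint.
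\end{abstract}

\section{Introduction}

Many population quantities of public concern are small proportions, such as the share of people with a dangerous exposure or an exceptionally large medical bill. A survey may contain no such person. Suppose that a probability sample $\A$ records covariates $X$, and that a nonprobability sample $\B$ records both $X$ and an outcome $Y$. We wish to estimate the tail probability and the upper quantile
\[
S(t)=\Pr(Y>t),\qquad T(\alpha)=\inf\{t:S(t)\le\alpha\}.
\]
Because $S(t)$ may be very small, accuracy is measured by relative error.

Work on integrating such samples has mostly concerned means (Kim et al., 2021). Methods for nonignorable selection typically model how participation depends on the outcome, and often use an instrument (Liu et al., 2024; Lee et al., 2026). Flood and Mostafa (2024) adapted the estimator of Chambers and Dunstan (1986) to obtain the whole distribution. They fit a regression on $\B$ and add every residual to every fitted value in $\A$. Their theory is for a fixed threshold. In their simulations the quantile estimator deteriorated at the extremes, particularly under nonignorable selection and misspecification. They left this behavior, and the use of nonparametric regression in the tails, for future research. The efficiency theory of related estimators (Schick \& Wefelmeyer, 2013; Dai \& M\"uller, 2019) controls absolute errors of order $n^{-1/2}$, and so does not describe probabilities below $1/n$.

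The usual way to go beyond the sample is to assume that the tail has a limiting parametric shape (de Haan \& Ferreira, 2006). Additional covariate data then reduce the asymptotic variance (Ahmed et al., 2025). Convolution offers another way. A moderately rare covariate value and a moderately rare error can each be observed, although their combination never is. This idea underlies the joint probability method for extreme sea levels of Pugh and Vassie (1980). Huang et al.\ (2024) study how uncertainty in input tails affects rare events for sums of observed variables. In data integration the summands are not observed, because the regression is unknown, and the residuals come from a selected sample.

We propose an estimator that replaces least squares by a fit that balances residual tails across covariate groups. Assuming errors independent of the covariates and simple random sampling for $\A$, we obtain the following results.
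\begin{enumerate}
\item For linear regression with well-spread, light-tailed covariates and ignorable selection, one explicit index gives the attainable relative error, up to logarithmic factors and a term of parametric order. The error distribution is arbitrary (Theorems~\ref{th:upper} and~\ref{th:lower}). For a normal population with coefficient of determination $R^2$, the limit of estimation without a tail model is, on the logarithmic scale,
\[
\max\big\{\nA^{-1/R^2},\ \nB^{-1/(1-R^2)}\big\}.
\]
\item In the same linear model, bounded nonignorable selection costs a factor that does not grow with $t$ (Theorem~\ref{th:upper}). The least squares version can be wrong by a power of $S(t)$. Even without selection, it can fail at all levels below $1/n$ in a problem where nearly $1/n^2$ is attainable (Proposition~\ref{pr:ls}).
\item Under ignorable selection, the gain survives nonparametric regression if a third sample size condition holds. For errors with a power-law endpoint, all three conditions are necessary beyond the range of $\B$, apart from boundary cases (Theorems~\ref{th:holder} and~\ref{th:sharp}).
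\item For linear regression with ignorable selection and increasing hazard rates, there is an explicit simultaneous confidence band whose relative width is bounded by the same index, up to logarithms (Theorem~\ref{th:band}).
\end{enumerate}

Several ingredients have precedents. Davies and Kovac (2001) fit regressions through multiscale conditions on residuals, and Compton and Valiant (2025) compare square roots of counts for adaptive location estimation. Irregular errors are known to allow faster regression rates (Smith, 1994; Jirak et al., 2014). Extremes have been used to overcome selection by D'Haultf\oe uille et al.\ (2018) and Ma et al.\ (2024). Our index resembles the sample size criterion of Chatterjee and Diaconis (2018) for importance sampling. The nonparametric lower bound uses moment matching as in Lepski et al.\ (1999).

Section~\ref{sec:back} sets out the model and the index. Section~\ref{sec:main} gives the estimator and its theory, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses limitations.

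\section{Background and Preliminaries}\label{sec:back}

The $N$ population units are independent draws from the superpopulation model
\begin{equation}\label{model}
Y=m(X)+\epsilon,\qquad X\sim Q\text{ on }\mathbb R^p,\qquad \epsilon\sim G\text{ independent of }X.
\end{equation}
This is the model of Flood and Mostafa (2024) with a constant scale function. We require no moments of $\epsilon$, and any intercept is absorbed into $G$. Write
\[
\bH(u)=\Pr\{m(X)>u\},\qquad \bG(e)=\Pr(\epsilon>e).
\]
The finite population proportion above $t$ equals $S(t)[1+O_P(\{NS(t)\}^{-1/2})]$. Relative consistency for $S(t)$ therefore carries over to that proportion whenever $NS(t)\to\infty$.

Sample $\A$ consists of $\nA$ independent draws from $Q$. Sample $\B$ is independent of $\A$ and consists of $\nB$ pairs $(X_j,Y_j)$. Its covariates are arbitrary, and we condition on them unless they are declared random. Let $n=\nA+\nB$.

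\begin{definition}[Bounded Selection]\label{def:sel}
Selection is $\Gamma$-bounded, for $\Gamma\ge1$, if the errors $\epsilon_j=Y_j-m(X_j)$, $j\in\B$, are independent given the covariates and satisfy
\[
\Gamma^{-1}\bG(e)\le\Pr(\epsilon_j>e)\le\Gamma\bG(e)\qquad\text{for all }e.
\]
\end{definition}

Ignorable selection gives $\Gamma=1$. More generally, suppose that units participate independently with probabilities satisfying $\pi_\text{B}(x,y)\le\Gamma\pi_\text{B}(x,y')$ for all $x,y,y'$. Then Definition~\ref{def:sel} holds by Bayes' rule, whatever the form of $\pi_\text{B}$. Bounds of this kind are familiar in sensitivity analysis (Aronow \& Lee, 2013).

Let $V$ and $W$ be the population ranks of $m(X)$ and $\epsilon$, measured from the top, with ties broken at random. They are independent and uniform on $(0,1)$. Moreover, $m(X)>u$ exactly when $V<\bH(u)$, and $\epsilon>e$ exactly when $W<\bG(e)$.

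\begin{definition}[Difficulty Index]
For $S(t)>0$, let
\[
\E_t(\tA,\tB)=\mathbb E\Big[\min\Big\{1,\frac{\tA}{\sqrt V}+\frac{\tB}{\sqrt W}\Big\}\ \Big|\ Y>t\Big],\qquad \E_t=\E_t\big(\nA^{-1/2},\nB^{-1/2}\big).
\]
Both quantities are set to one if $S(t)=0$.
\end{definition}

To interpret $\E_t$, take a typical unit with $Y>t$. About $\nA V$ units of $\A$ have a larger regression value, and about $\nB W$ units of $\B$ have a larger error. The index is small when both counts are large. Neither sample needs to contain a unit with $Y>t$. Since $VW\le S(t)$ on $\{Y>t\}$, we always have
\begin{equation}\label{floor}
\E_t(\tA,\tB)\ge\min\big[1,\ 2\{\tA^2\tB^2/S(t)\}^{1/4}\big].
\end{equation}
Thus $\E_t$ can be small only if $S(t)$ is well above $1/(\nA\nB)$.

\section{Proposed Estimators and Theoretical Results}\label{sec:main}

\subsection{Residual-based Tail Estimator}

Fix a class $\mathcal M$ of continuous regression functions and a compact working region $\X\subset\mathbb R^p$. Let $\A_0$ and $\B_0$ be the sampled units with covariates in $\X$. A \emph{group} is a nonempty subset of $\B_0$ cut out by a closed Euclidean ball in covariate space. Put $\lambda=4(p+4)\log(2n)$. For a group $C$ and $f\in\mathcal M$, define
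\[
\widehat G_{C,f}(e)=\frac1{|C|}\sum_{j\in C}\mathbbm 1\{Y_j-f(X_j)>e\},\qquad
\gamma(f)=\max_{C,C',e}\ \frac{\sqrt{\widehat G_{C,f}(e)}-\sqrt{\lambda/|C|}}{\sqrt{\widehat G_{C',f}(e)}+\sqrt{\lambda/|C'|}}.
\]
The criterion $\gamma(f)$ measures how much the residual tails of two groups differ, after allowing for sampling error. It takes finitely many values. Let $\hm$ be any minimizer over $\mathcal M$. This fit uses no knowledge of $G$ or $\Gamma$.

Order the fitted values in $\A_0$ as $\hm_{(1)}\ge\hm_{(2)}\ge\cdots$, and the residuals in $\B_0$ as $\widehat\epsilon_{(1)}\ge\widehat\epsilon_{(2)}\ge\cdots$. Let $\Psi_\tau(z)=(\sqrt z-\tau)_+^2$. For trimming levels $\tA$ and $\tB$, the proposed estimator is
\begin{equation}\label{est}
\hS(t)=\sum_{i=1}^{|\A_0|}\sum_{j=1}^{|\B_0|}a_ib_j\,\mathbbm 1\big\{\hm_{(i)}+\widehat\epsilon_{(j)}>t\big\},
\end{equation}
where
\[
a_i=\Psi_{\tA}\Big(\frac i{\nA}\Big)-\Psi_{\tA}\Big(\frac{i-1}{\nA}\Big),\qquad
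b_j=\Psi_{\tB}\Big(\frac j{|\B_0|}\Big)-\Psi_{\tB}\Big(\frac{j-1}{|\B_0|}\Big).
\]
The weights discount the largest values in each list. With a least squares fit, no trimming and all units retained, \eqref{est} is one minus the estimator of Flood and Mostafa (2024).

\subsection{Finite-Sample Results}

Write $\osc(f)=\max_{\X}f-\min_{\X}f$ and $\Omega=\osc(\hm-m)$. We use the following conditions.

\begin{assumption}\label{a1}
Model \eqref{model} holds with $m\in\mathcal M$, and selection is $\Gamma$-bounded.
\end{assumption}

\begin{assumption}\label{a2}
$|\B_0|\ge\nB/4$, $\ \tA^2\ge\max\{\lambda/\nA,\,Q(\X^c)\}$, and $\tB^2\ge4\lambda/\nB$.
\end{assumption}

\begin{assumption}\label{a3}
$\mathcal M$ is the class of linear functions. For some integer $K\ge1$ and every $f\in\mathcal M$, there is a number $z$ such that at least $\nB/4$ units of $\B_0$ have $f(X_j)\le z$, and at least $\nB/4$ have $f(X_j)\ge z+\osc(f)/K$.
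\end{assumption}

Assumption~\ref{a1} allows discrete, bounded and heavy-tailed errors. Assumption~\ref{a2} requires $\X$ to contain nearly all of the population. Assumption~\ref{a3} says that, in every direction, the width of $\X$ is at most $K$ interquartile ranges of the covariates in $\B$. It does not require positivity of participation. If $p$ is fixed and those ranges are bounded away from zero, we can take $K=O(1)$ for bounded covariates and $K=O(\sqrt{\log n})$ for sub-Gaussian covariates. All proofs are in the Appendix.

\begin{lemma}\label{lem}
Under Assumption~\ref{a1}, the following statements hold on an event of probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] Suppose that groups $C$ and $C'$ have at least $k$ units each, and that $\min_{C'}(\hm-m)\ge\max_C(\hm-m)+\sigma$. Then, for all $e$,
\[
\sqrt{\bG(e-\sigma)}\le\Gamma^2\Big\{\sqrt{\bG(e)}+4\sqrt{\lambda/k}\Big\}.
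\]
\item[(ii)] Under Assumption~\ref{a2}, for all $t$,
\[
\Gamma^{-1}\big\{1-3\sqrt\Gamma\,\E_{t+\Omega}(\tA,\tB)\big\}S(t+\Omega)\le\hS(t)\le\Gamma S(t-\Omega).
\]
\end{enumerate}
\end{lemma}

Part (i) says that the fit can err only by a shift to which the error tail is insensitive. For linear regression, this lets us remove $\Omega$ from part (ii) without any smoothness of $G$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. Put $\Lambda=\Gamma^{4K+1}$ and take $\tB\ge10K\sqrt{\Lambda\lambda/\nB}$. With probability at least $1-1/n$, simultaneously for all $t$,
\begin{equation}\label{main}
\Lambda^{-1}\big\{1-3\sqrt\Lambda\,\E_t(\tA,\tB)\big\}S(t)\le\hS(t)\le\Lambda S(t).
\end{equation}
In particular, if $\Gamma=1$, $Q(\X^c)\le\lambda/\nA$, and the smallest permitted trimming levels are used, then
\[
\big(1-30K\sqrt\lambda\,\E_t\big)S(t)\le\hS(t)\le S(t)\qquad\text{for all }t.
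\]
\end{theorem}

The choice of $\tB$ needs only an upper bound on $\Gamma$. The theorem also covers bounded misspecification. If $\Pr(Y>y\mid X=x)$ is only within a factor $\Gamma'$ of $\bG\{y-m(x)\}$, and participation ratios are at most $\Gamma$, then Definition~\ref{def:sel} holds with $\Gamma\Gamma'$. The true tail is then within a factor $\Gamma'$ of the one computed from \eqref{model}.

A loss exponential in $K$ cannot be avoided under nonignorable selection. Take Laplace errors, split the covariates of $\B$ equally between $0$ and $1$, and let $Q$ on $\{0,1,K\}$ give mass $1/2$ to $K$. Slope $\log\Gamma$ with ignorable selection produces the same data as slope zero with a $\Gamma$-bounded selection. Yet their far tails differ by a factor of at least $\Gamma^K/2$.

The next theorem shows that the index is the right one at each population, even if $m$ is known.

\begin{theorem}\label{th:lower}
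Let selection be ignorable. Put $\eA=(c_0\nA\log n)^{-1/2}$ and $\eB=(c_0\nB\log n)^{-1/2}$, where $c_0$ is a large absolute constant. Every population $(Q,m,G)$ has a companion $(Q',m,G')$, with tail $S'$ and index $\E_t'$, that has the following properties.
\begin{enumerate}
\item[(i)] $Q'$ and $G'$ have positive densities, bounded by $2$, with respect to $Q$ and $G$. Also, $\E_t'\le3\E_t$ for all $t$. If $\bH$ and $\bG$ are log-concave, so are their counterparts.
\item[(ii)] Suppose that $S(t)>0$ and $\E_t\ge48\min(\nA,\nB)^{-1/2}$. Then every estimator $\widetilde S$ satisfies
\[
\max\Big[\Pr\Big\{\Big|\frac{\widetilde S}{S(t)}-1\Big|\ge\frac{\E_t(\eA,\eB)}{32}\Big\},\ {\Pr}'\Big\{\Big|\frac{\widetilde S}{S'(t)}-1\Big|\ge\frac{\E_t(\eA,\eB)}{32}\Big\}\Big]\ge\frac13,
\]
where the covariates of $\B$ are the same under both populations.
\end{enumerate}
\end{theorem}

Since $\E_t(\eA,\eB)\ge\E_t/\sqrt{c_0\log n}$, the two theorems differ by a factor of order $K\sqrt p\log n$. Part (i) is needed for this comparison. One can defeat any estimator by hiding a mass of order $1/n$ very far out, but that creates a much harder population. The companion has an index of the same order, so the upper bound is of the same order at both populations.

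\subsection{Nonparametric Regression}

Let $\mathcal H(s,L)$ be the functions whose partial derivatives of order $k=\lceil s\rceil-1$ change by at most $L|x-x'|^{s-k}$ whenever $|x-x'|\le1$. Define
\[
\Delta_G(\delta)=\sup_e\Big\{\sqrt{\bG(e-\delta)}-\sqrt{\bG(e)}\Big\},
\]
which measures how visible a shift by $\delta$ is.

\begin{assumption}\label{a4}
$\mathcal M=\mathcal H(s,L)$, and $\X$ is a cube or a ball of diameter at least one. The covariates of $\B$ are independent draws from a law $P$ with $P\{x'\in\X:|x'-x|\le\varrho\}\ge\kappa\varrho^p$ for all $x\in\X$ and $\varrho\le1$.
\end{assumption}

\begin{theorem}\label{th:holder}
Let Assumptions~\ref{a1} and~\ref{a4} hold with $\Gamma=1$. There is a constant $C=C(p,s,L)$ such that, if $\delta\in(0,1]$ and
\[
\nB\,\kappa\,\delta^{p/s}\Delta_G(\delta)^2\ge C\lambda,
\]
then $\Omega\le3\delta$ with probability at least $1-2/n$.
\end{theorem}

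By Lemma~\ref{lem}(ii), the reach of the linear model is retained if $m$ can be located to well within the scale on which $S$ changes. This is a third sample size requirement. It might appear wasteful, since an integral of a function can often be estimated much better than the function itself. We now show that it is necessary beyond the sample range.

Fix $0<a\le p$, $b>0$, a threshold $t$, and $\X=[0,1]^p$. Let $\Theta(\delta)$ be the models with $\Gamma=1$ and $m\in\mathcal H(s,L)$ in which $P$ and $Q$ have densities on $\X$ between $1/L$ and $L$, the error is negative with density $g$, and
\[
L^{-1}z^{b-1}\le g(-z)\le Lz^{b-1}\ \ (0<z\le1),\qquad \max_\X m\le t+\delta,\qquad Q\{m(X)>t-\delta\}\le L\delta^a.
\]
To exceed $t$, a unit must lie in a top fraction of order $\delta^a$ of the regression values and a top fraction of order $\delta^b$ of the errors. The natural scale of $S(t)$ is therefore $\delta^{a+b}$.

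\begin{theorem}\label{th:sharp}
Let $L$ be large enough, depending on $p$ and $b$. Let $\nA=\lceil\delta^{-\thA}\rceil$ and $\nB=\lceil\delta^{-\thB}\rceil$ with fixed $\thA,\thB>0$, and let $\delta\to0$. Consider the conditions
\begin{equation}\label{three}
\thA>a,\qquad\thB>b,\qquad\thB>\frac ps+\min(b,2).
\end{equation}
\begin{enumerate}
\item[(i)] If all three hold, then $\hS$ with $\mathcal M=\mathcal H(s,L)$, $\tA^2=\lambda/\nA$ and $\tB^2=4\lambda/\nB$ satisfies $\hS(t)-S(t)=o_P(\delta^{a+b})$ uniformly over $\Theta(\delta)$.
\item[(ii)] Suppose that $\thB<a+b$ and that one inequality in \eqref{three} is strictly reversed. Then, for some $c>0$,
\[
\liminf_{\delta\to0}\ \inf_{\widetilde S}\ \sup_{\Theta(\delta)}\Pr\big\{|\widetilde S-S(t)|>c\,\delta^{a+b}\big\}\ge\frac12.
\]
\end{enumerate}
\end{theorem}

The condition $\thB<a+b$ means that, with probability tending to one, no outcome in $\B$ exceeds $t$. With a large enough $\A$, estimation in this regime is possible for a range of $\thB$ if $p/s<a+(b-2)_+$. It is impossible throughout the regime if $p/s>a+(b-2)_+$.

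\subsection{Confidence Bands and Quantile Estimation}

When $\Gamma=1$, Theorem~\ref{th:upper} makes $\hS$ a simultaneous lower confidence limit for every error distribution. An upper limit below $1/n$ needs a shape restriction to exclude hidden mass far out. It is enough that $\bH$ and $\bG$ be log-concave, that is, that the hazard rates be nondecreasing. In the linear model this holds whenever $X$ and $\epsilon$ have log-concave densities.

Let $\hS_q$ be the estimator \eqref{est} with trimming levels $(q\tA,q\tB)$ and the same fit $\hm$. Define
\[
\widehat U(t)=\hS(t)\Big\{\frac{\hS(t)}{\hS_5(t)}\Big\}^{\ell}+\frac1{n^2},\qquad\ell=\frac{\log(12n^2)}{\log(4/3)},
\]
and set $\widehat U(t)=1$ if $\hS_5(t)=0$.

\begin{theorem}\label{th:band}
Let the conditions of Theorem~\ref{th:upper} hold with $\Gamma=1$, and let $\bH$ and $\bG$ be log-concave. With probability at least $1-1/n$,
\[
\hS(t)\le S(t)\le\widehat U(t)\qquad\text{for all }t,
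\]
and $\widehat U(t)-\hS(t)\le18\,\ell\,\E_t(\tA,\tB)\,S(t)$ at every $t$ with $\ell\,\E_t(\tA,\tB)\le1/14$.
\end{theorem}

Thus an estimate that changes little under heavier trimming is certified to be accurate. The companion in Theorem~\ref{th:lower} preserves log-concavity. Hence, where that theorem applies, no interval that is valid over this class can improve the width by more than a factor of order $K\sqrt p\log^2n$.

The quantile estimator is $\widehat T(\alpha)=\inf\{t:\hS(t)\le\alpha\}$. By \eqref{main}, $\widehat T(\alpha)\le T(\alpha/\Lambda)$, and $\widehat T(\alpha)\ge t$ whenever the left side of \eqref{main} exceeds $\alpha$. Inverting the band of Theorem~\ref{th:band}, as in Woodruff (1952), gives
\[
\widehat T(\alpha)\le T(\alpha)\le\inf\{t:\widehat U(t)\le\alpha\}
\]
simultaneously for all $\alpha\in(0,1)$.

\section{Examples}\label{sec:ex}

\subsection{A Normal Population}\label{sec:normal}

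Let $X\sim\mathrm N(0,I_p)$ with $p$ fixed, $m(x)=\beta^\top x$ with $|\beta|^2=r\in(0,1)$, and $\epsilon\sim\mathrm N(0,1-r)$. Then $R^2=r$. Let $\B$ be an independent sample from the population law reweighted by an unknown $\pi_\text{B}(x,y)$ with $\sup\pi_\text{B}/\inf\pi_\text{B}\le\Gamma_0$, where $\Gamma_0$ is fixed. Let $\alpha=S(t)\to0$, $\nA=\lceil\alpha^{-\thA}\rceil$ and $\nB=\lceil\alpha^{-\thB}\rceil$, with $\thA,\thB>0$. We use the smallest trimming levels in Assumption~\ref{a2}. For the linear fit, $\X$ is the centered ball of radius $2\sqrt{\log n}$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Let selection be ignorable. If $\thA>r$ and $\thB>1-r$, the linear fit gives $\hS(t)/S(t)\to1$ in probability. If $\thA<r$ or $\thB<1-r$, no estimator is relatively consistent at both this population and its companion.
\item[(ii)] For arbitrary $\pi_\text{B}$ as above, if $\thA>r$ and $\thB>1-r$, the same estimator satisfies
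\[
\log\{\hS(t)/S(t)\}=O_P(1),\qquad\widehat T(\alpha)-T(\alpha)=O_P\{(\log n)^{-1/2}\}.
\]
\item[(iii)] Let selection be ignorable and $\mathcal M=\mathcal H(s,L)$, with any $s>0$ and $L\ge2$. If $\thA>r$ and $\thB>\max(r,1-r)$, then $\hS(t)/S(t)\to1$ in probability for a suitable ball $\X$. If $\thB<r$, no estimator is relatively consistent uniformly over $m\in\mathcal H(s,L)$.
\end{enumerate}
\end{corollary}

For example, let $r=1/2$. By part (i), two samples of size $\sqrt N$ suffice to estimate the number of units above a threshold that only $N^{c}$ members of the population exceed, for any fixed $c\in(0,1)$. Part (ii) shows that extreme quantiles remain consistently estimable under selection mechanisms that leave the median unidentified. The median is unidentified because selection on $\epsilon$ alone cannot be distinguished from a change in $G$.

\subsection{Alternative Estimators}

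The empirical tail of $\B$ is zero beyond the largest observed outcome. The residual-based estimator with a least squares fit, denoted $\hS_\text{LS}$, does extrapolate. It can fail in two ways.

\begin{proposition}\label{pr:ls}
\begin{enumerate}
\item[(i)] Let $X$ and $\epsilon$ be uniform on $(0,1)$ and $m(x)=x$, and let $\B$ be a simple random sample with $\nB=\nA$. With limiting probability at least $0.15$, $\hS_\text{LS}(t)\ge1/(300\nB)$ for all $t\le2$. In contrast, the estimator of Theorem~\ref{th:upper} is relatively consistent whenever $S(t)(n/\log n)^2\to\infty$.
\item[(ii)] In Section~\ref{sec:normal}, let $\pi_\text{B}$ take two values in a fixed ratio other than one, according to whether $Y$ is above or below its median. Then $\hS_\text{LS}(t)/S(t)=O_P(\alpha^c)$ for some $c>0$, whatever $\thA$ and $\thB$ are.
\end{enumerate}
\end{proposition}

The mechanism in part (ii) is the independent-sampling version of the nonignorable design simulated by Flood and Mostafa (2024). It attenuates the slope, and the effect of that bias grows with the threshold.

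\section{Discussion}\label{sec:disc}

Under independent errors, a tail probability can be estimated when the covariate values and the errors that typically produce the event are each well represented in their own sample. The event itself need never be observed. With a suitable fit and well-spread, light-tailed covariates, an unknown linear regression adds only logarithmic factors. Bounded nonignorable selection adds a factor that is the same at every threshold. A nonparametric regression adds a further sample size requirement, which Theorem~\ref{th:sharp} identifies for errors with a power-law endpoint.

The results have limitations. The bounds match only up to logarithms, and the boundary cases in Theorem~\ref{th:sharp} and Corollary~\ref{cor} remain open. The constants are conservative, and we have not studied computation of $\hm$ or performance at moderate sample sizes. We treated a constant scale function and simple random sampling for $\A$, although the upper bounds use $\A$ only through \eqref{Aband} below. Finally, the data cannot verify independence in a region where nothing is observed. The factor $\Gamma'$ discussed after Theorem~\ref{th:upper} provides a sensitivity analysis for that assumption.

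\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmed, H., Einmahl, J. H. J., \& Zhou, C. (2025). Extreme value statistics in semi-supervised models. \emph{Journal of the American Statistical Association}, 120, 291--304.

Aronow, P. M., \& Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. \emph{Biometrika}, 100, 235--240.

Chambers, R. L., \& Dunstan, R. (1986). Estimating distribution functions from survey data. \emph{Biometrika}, 73, 597--604.

Chatterjee, S., \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 1099--1135.

Compton, S., \& Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Dai, G., \& M\"uller, U. U. (2019). Efficient estimators for expectations in nonlinear parametric regression models with responses missing at random. \emph{Electronic Journal of Statistics}, 13, 3985--4014.

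Davies, P. L., \& Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics}, 29, 1--65.

de Haan, L., \& Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

D'Haultf\oe uille, X., Maurel, A., \& Zhang, Y. (2018). Extremal quantile regressions for selection models and the black--white wage gap. \emph{Journal of Econometrics}, 203, 129--142.

Flood, J. R. A., \& Mostafa, S. A. (2024). Survey data integration for distribution function and quantile estimation. arXiv:2409.14284.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

Huang, Z., Lam, H., \& Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy. arXiv preprint.

Jirak, M., Meister, A., \& Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Annals of Statistics}, 42, 1970--2002.

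Kim, J. K., Park, S., Chen, Y., \& Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society, Series A}, 184, 941--963.

Lee, D., Morikawa, K., \& Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Lepski, O., Nemirovski, A., \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

Liu, Y., Yuan, M., Li, P., \& Wu, C. (2024). Statistical inference with nonignorable non-probability survey samples. arXiv:2410.02920.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., \& Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv preprint.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.

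Pugh, D. T., \& Vassie, J. M. (1980). Applications of the joint probability method for extreme sea level computations. \emph{Proceedings of the Institution of Civil Engineers, Part 2}, 69, 959--975.

Schick, A., \& Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. \emph{Bernoulli}, 19, 2250--2276.

Smith, R. L. (1994). Nonregular regression. \emph{Biometrika}, 81, 173--183.

Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. \emph{Journal of the American Statistical Association}, 47, 635--646.
\par}

\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Let $F_1$ and $F_2$ be the upper tail functions of two finite measures on $\mathbb R$, and write $F_1\star F_2$ for the upper tail function of their convolution. This operation is increasing and positively homogeneous in each argument, and it commutes with shifts. Write $\Psi_\tau F$ for $\Psi_\tau\circ F$. The event $\{Y>t\}$ equals $\{(V,W)\in D_t\}$, where
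\begin{equation}\label{Dt}
D_t=\{(v,w)\in(0,1)^2:\ v<\bH(u)\text{ and }w<\bG(t-u)\text{ for some }u\}.
\end{equation}
We have $\Psi_\tau'(v)=(1-\tau/\sqrt v)_+$ and $\Psi_\tau\bH(u)=\mathbb E[\Psi_\tau'(V)\mathbbm 1\{m(X)>u\}]$, and likewise for $\bG$. Hence
\begin{equation}\label{Phi}
\Phi_t(q):=(\Psi_{q\tA}\bH\star\Psi_{q\tB}\bG)(t)=\iint_{D_t}\Big(1-\frac{q\tA}{\sqrt v}\Big)_+\Big(1-\frac{q\tB}{\sqrt w}\Big)_+\,dv\,dw.
\end{equation}
Thus $\Phi_t(0)=S(t)$. Since $(1-x)_+(1-y)_+\ge1-\min(1,x+y)$ for $x,y\ge0$,
\begin{equation}\label{Philow}
\Phi_t(q)\ge\{1-q\,\E_t(\tA,\tB)\}S(t)\qquad(q\ge1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem}]
Consider $k$ independent variables with values in $[-\infty,\infty)$. Let $\widehat\mu(I)$ be the fraction that fall in a set $I$, and let $\mu(I)$ be its mean. Theorem 1 of Hoeffding (1963) bounds each tail of $\widehat\mu(I)$ at $z$ by $\exp\{-k\,\mathrm{KL}(z,\mu(I))\}$. The Bernoulli divergence satisfies $\mathrm{KL}(z,z')\ge(\sqrt z-\sqrt{z'})^2$. So $|\sqrt{\widehat\mu(I)}-\sqrt{\mu(I)}|\le\frac12\sqrt{\lambda/k}$, except with probability $2e^{-\lambda/4}$.

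Sort the half-lines $I=(e,\infty)$ into at most $2k$ classes by the integer part of $\sqrt{k\mu(I)}$. The union and the intersection of a class bracket its members, and their values of $\sqrt\mu$ differ by at most $k^{-1/2}\le\frac12\sqrt{\lambda/k}$. Hence $|\sqrt{\widehat\mu}-\sqrt\mu|\le\sqrt{\lambda/k}$ on all these half-lines, except with probability $8ke^{-\lambda/4}$.

Apply this to the errors in every group. Apply it also to the values $m(X_i)$ in $\A$, set to $-\infty$ when $X_i\notin\X$. Balls have Vapnik--Chervonenkis dimension $p+1$, so there are at most $(n+1)^{p+1}$ groups. The total failure probability is at most $8(2n)^{p+2}e^{-\lambda/4}\le1/n$. We work on the complementary event. There, for every group $C$ and every $e$,
\begin{equation}\label{Bband}
\sqrt{\bG(e)/\Gamma}-\sqrt{\lambda/|C|}\le\sqrt{\widehat G_{C,m}(e)}\le\sqrt{\Gamma\bG(e)}+\sqrt{\lambda/|C|}.
\end{equation}
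It follows that $\gamma(\hm)\le\gamma(m)\le\Gamma$.

For (i), put $z=\max_C(\hm-m)$ and $e'=e-\sigma-z$. Then
\[
\widehat G_{C,\hm}(e')\ge\widehat G_{C,m}(e-\sigma),\qquad\widehat G_{C',\hm}(e')\le\widehat G_{C',m}(e).
\]
Combining these with $\gamma(\hm)\le\Gamma$ and \eqref{Bband} gives
\[
\sqrt{\bG(e-\sigma)/\Gamma}-2\sqrt{\lambda/k}\le\Gamma\Big\{\sqrt{\Gamma\bG(e)}+2\sqrt{\lambda/k}\Big\},
\]
which implies (i).

For (ii), let $H^\circ(u)=\nA^{-1}\sum_{i\in\A_0}\mathbbm 1\{m(X_i)>u\}$ and $G^\circ=\widehat G_{\B_0,m}$. The mean of $H^\circ$ lies between $\bH-\tA^2$ and $\bH$. Therefore
\begin{equation}\label{Aband}
\sqrt{\bH}-2\tA\le\sqrt{H^\circ}\le\sqrt{\bH}+\tA.
\end{equation}
Adding a constant to $\hm$ does not change $\hS_q$, so we may assume $0\le\hm-m\le\Omega$ on $\X$. Each ordered fitted value then exceeds its true counterpart by an amount in $[0,\Omega]$. Each ordered residual falls short of its counterpart by an amount in $[0,\Omega]$. With $S_q^\circ=\Psi_{q\tA}H^\circ\star\Psi_{q\tB}G^\circ$, this gives
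\begin{equation}\label{sand}
S_q^\circ(t+\Omega)\le\hS_q(t)\le S_q^\circ(t-\Omega).
\end{equation}
By \eqref{Bband}, \eqref{Aband} and Assumption~\ref{a2},
\[
\Psi_{3\tA}\bH\le\Psi_{\tA}H^\circ\le\bH,\qquad\Gamma^{-1}\Psi_{2\sqrt\Gamma\tB}\bG\le\Psi_{\tB}G^\circ\le\Gamma\bG.
\]
Thus $\Gamma^{-1}\Phi_t(3\sqrt\Gamma)\le S_1^\circ(t)\le\Gamma S(t)$ for all $t$. Now (ii) follows from \eqref{Philow} and \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Work on the event of Lemma~\ref{lem} and put $\eta=2\sqrt{\lambda/\nB}$. A subset of a finite set that is cut out by a half-space is also cut out by a large ball. Hence Assumption~\ref{a3}, applied to $f=\hm-m$, supplies two groups to which Lemma~\ref{lem}(i) applies with $\sigma=\Omega/K$ and $k=\nB/4$. Iterating that inequality $K$ times gives
\[
\sqrt{\bG(e-\Omega)}\le\Gamma^{2K}\Big\{\sqrt{\bG(e)}+4K\eta\Big\}\qquad\text{for all }e.
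\]
Combine this with \eqref{Bband} for $C=\B_0$ and with $\tB\ge5K\sqrt\Lambda\,\eta$. We obtain
\begin{equation}\label{absorb}
\sqrt{G^\circ(e-\Omega)}\le\sqrt{\Lambda\bG(e)}+\tB,\qquad\sqrt{G^\circ(e+\Omega)}\ge\sqrt{\bG(e)/\Lambda}-\tB.
\end{equation}
In \eqref{sand}, move the shifts $\pm\Omega$ onto $G^\circ$, and apply \eqref{Aband} and \eqref{absorb}. This gives $\Lambda^{-1}\Phi_t(3\sqrt\Lambda)\le\hS(t)\le\Lambda S(t)$, and \eqref{main} follows from \eqref{Philow}. For the last statement, the smallest trimming levels satisfy $\E_t(\tA,\tB)\le10K\sqrt\lambda\,\E_t$.

We record for later use that, when $\Gamma=1$, the same inequalities give
\begin{equation}\label{twosided}
\Phi_t(q+2)\le\hS_q(t)\le\Phi_t(q-1)\qquad\text{for all }t\text{ and }q\ge1.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $\eta\in(0,1)$, let $\varphi_\eta(v)=v/(1+\eta/\sqrt v)$. With $z=\eta/\sqrt v$,
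\begin{equation}\label{phiprime}
1-\varphi_\eta'(v)=\frac z{1+z}\Big\{1-\frac1{2(1+z)}\Big\}\in\Big[\tfrac14\min(1,z),\ \min(1,z)\Big].
\end{equation}
The function $(1+\eta)\varphi_\eta'$ is a positive probability density on $(0,1)$, bounded by $2$. Define $Q'$ by giving $V$ this density with $\eta=\eA$, keeping the law of $X$ given $V$. Define $G'$ in the same way with $\eta=\eB$. The new tail functions are $(1+\eA)\varphi_{\eA}(\bH)$ and $(1+\eB)\varphi_{\eB}(\bG)$. The map $y\mapsto\log\varphi_\eta(e^y)=y-\log(1+\eta e^{-y/2})$ is increasing and concave, so log-concavity is preserved.

Put $Z=\varphi_{\eA}'(V)\varphi_{\eB}'(W)\le1$ and $E=\E_t(\eA,\eB)\le\E_t$. By \eqref{phiprime},
\begin{equation}\label{Zmean}
1-E\le\mathbb E(Z\mid Y>t)\le1-E/8.
\end{equation}
The new rank is $V'=(1+\eA)\varphi_{\eA}(V)$. If $V\ge\eA^2$, then $V'\ge V/2$. If $V<\eA^2$, then $(\nA V)^{-1/2}\ge1$. The same holds for $W$. So the integrand defining $\E_t'$ is at most twice the one defining $\E_t$. By \eqref{Zmean}, the new conditional law given $Y>t$ has density at most $1/(1-\E_t)$ with respect to the old one. Hence $\E_t'\le\min\{1,2\E_t/(1-\E_t)\}\le3\E_t$, which proves (i).

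The Kullback--Leibler divergence for one observation is at most the $\chi^2$ divergence of the rank densities. This is at most
\[
4\int_0^1\min(1,\eta^2/v)\,dv=4\eta^2(1+\log\eta^{-2}).
\]
The divergence for all the data is thus at most $8\{1+\log(c_0n\log n)\}/(c_0\log n)$, which is below $2/9$ for large $c_0$. By Pinsker's inequality, the total variation distance is at most $1/3$.

Let $\eta^*=\max(\eA,\eB)$. The condition in (ii) gives $E\ge48\eta^*$. Hence, by \eqref{Zmean},
\[
S'(t)/S(t)\le(1+3\eta^*)(1-E/8)\le1-E/16.
\]
No number has relative error below $E/32$ for both $S(t)$ and $S'(t)$. The two error probabilities therefore sum to at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
Let $\varrho=c\delta^{1/s}$, where $c=c(p,s,L)$ is small, and let $k=\nB\kappa(\varrho/2)^p/2$. Since $\Delta_G\le1$, the hypothesis makes $k$ a large multiple of $\lambda$ when $C$ is large. Take a maximal set of points of $\X$ at mutual distances greater than $\varrho/2$. The balls of radius $\varrho/4$ around them are disjoint, so there are at most $\{\kappa(\varrho/4)^p\}^{-1}\le n$ points. By the binomial Chernoff bound, the ball of radius $\varrho/2$ around a given point contains at least $k$ units of $\B_0$, except with probability $e^{-k/4}\le n^{-2}$. Thus, with probability at least $1-1/n$, every ball of radius $\varrho$ centered in $\X$ contains at least $k$ such units. Work on this event and on that of Lemma~\ref{lem}.

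Suppose that $\Omega>3\delta$, and let $f=\hm-m\in\mathcal H(s,2L)$. We claim that $|f(x)-f(x')|\le\Omega/3$ for $x,x'\in\X$ with $|x-x'|\le\varrho$. If $s\le1$, this follows from $2L\varrho^s\le\delta$. If $s>1$, shrink $\X$ toward $x$ until its diameter is $\delta^{1/s}$. On the resulting subset of $\X$, the Taylor polynomial of $f$ at $x$ is within $O(\delta)$ of $f$, so its oscillation is $O(\Omega)$. Equivalence of norms for polynomials of fixed degree on a cube or ball gives $|\nabla f(x)|=O(\Omega\delta^{-1/s})$, uniformly in $x\in\X$. The claim follows for small $c$.

The balls of radius $\varrho$ around a maximizer and a minimizer of $f$ now give two groups on which $f$ is separated by at least $\Omega/3>\delta$. Lemma~\ref{lem}(i) yields $\Delta_G(\delta)\le4\sqrt{\lambda/k}$. For large $C$, this contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
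Write $b_*=\min(b,2)$. The constants $c$ and $C$ below do not depend on $\delta$.

\emph{Part (i).} For $z\le1$, we have $\Delta_G(z)\ge\sqrt{\bG(-z)}\ge cz^{b/2}$. Telescoping over $[-1,0]$ also gives $\lceil1/z\rceil\Delta_G(z)\ge\sqrt{\bG(-1)}\ge c$. Hence $\Delta_G(z)^2\ge cz^{b_*}$. By the third condition, Theorem~\ref{th:holder} applies at $\delta^{1+\iota}$ for some $\iota>0$. Thus $\Omega\le3\delta^{1+\iota}$ with probability tending to one, uniformly over $\Theta(\delta)$.

If $|t'-t|\le\delta$, then $Y>t'$ requires $m(X)>t-\delta$ and $\epsilon>-2\delta$. So $D_{t'}\subset(0,L\delta^a)\times(0,C\delta^b)$. Integrating over this rectangle and using the first two conditions,
\[
S(t')\,\E_{t'}(\tA,\tB)\le C\delta^{a+b}\big(\tA\delta^{-a/2}+\tB\delta^{-b/2}\big)=o(\delta^{a+b}).
\]
An interval in $[-2\delta,0]$ of length $o(\delta)$ has $G$-probability $o(\delta^b)$. Hence $S(t-\Omega)-S(t+\Omega)=o(\delta^{a+b})$. Lemma~\ref{lem}(ii) completes the proof of (i).

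\emph{Part (ii): the first two conditions.} Take $P$ and $Q$ uniform. Let $-\epsilon$ have the gamma density $g_0(z)\propto z^{b-1}e^{-z}$, and let
\[
m_0(x)=t+\delta-\delta^{1-a/p}(x_1+\dots+x_p).
\]
This model belongs to $\Theta(\delta)$ and has $S(t)\ge c\delta^{a+b}$. If $\thA<a$, halve the density of $Q$ on $\{m_0>t\}$ and renormalize. If $\thB<b$, do the same to $g$ on $(-\delta,0)$. In either case $S(t)$ is multiplied by $1/2+o(1)$. The relevant sample misses the altered set with probability tending to one, and its law given that event is unchanged. So the total variation distance tends to zero, which proves the claim in these cases.

\emph{Part (ii): two priors for the third condition.} Now let $\thB<\min(a+b,\ p/s+b_*)$, and keep $P$, $Q$ and $g_0$. Choose $\iota\in(0,1)$ so small that $\rho=\delta^{1-\iota}$ satisfies
\begin{equation}\label{rho}
\nB\delta^a\rho^b\to0,\qquad\nB\delta^{p/s}\rho^{b_*}\log(1/\rho)\to0.
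\end{equation}
Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^p$ and equal to one on $[-\frac14,\frac14]^p$. Take $M$ disjoint cubic cells of side $h=C_0\delta^{1/s}$ with centers $x^{(l)}$, and put
\[
m(x)=m_*(x)+\sum_{l=1}^M\xi_l\,\chi\{(x-x^{(l)})/h\}.
\]
Under each of two priors, the $\xi_l$ will be independent and identically distributed with $|\xi_l|\le(k+3)\delta$, and the priors will share their first $k$ moments. For $C_0\ge4$ large enough in terms of $k$, the sum belongs to $\mathcal H(s,1)$.

If $a\ge p/s$, take $m_*=m_0$, $M=1$, $x^{(1)}=0$ and $k=0$. Let $\xi_1=0$ under the first prior and $\xi_1=-\delta$ under the second. The bump equals one on $\X\cap\{m_0>t\}$.

If $a<p/s$, take $m_*=t-2\delta$ and $M=\lfloor\delta^ah^{-p}\rfloor\to\infty$ cells inside $\X$. Fix $k$ with $\iota(k+1)>p/s$. Let $\xi_l=(3-\zeta_l)\delta$, where $\zeta_l$ is binomial$(k+1,\frac12)$, conditioned to be even under the first prior and odd under the second. The first $k$ moments agree because $\sum_j(-1)^j\binom{k+1}{j}j^i=0$ for $i\le k$. Under the first prior, a fraction $2^{-k}+o_P(1)$ of the cells have $m=t+\delta$ on their central part.

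In both cases the priors are supported on $\Theta(\delta)$. Under the first, $S(t)\ge c\delta^{a+b}$ with probability tending to one. Under the second, $m\le t$ on $\X$, so $S(t)=0$. It remains to show that the total variation distance between the two mixture laws of the data tends to zero.

\emph{Part (ii): comparing the mixtures.} Condition on the covariates. The cells are then independent, and observations outside them have the same law under both priors. In a cell with $N_l$ units, the variables $Z_j=m_*(X_j)-Y_j$ have joint density
\[
f(\boldsymbol z;\xi)=\prod_jg_0(z_j+\xi\chi_j)
\]
given $\xi_l=\xi$, where $\chi_j\in[0,1]$ is the value of the bump at $X_j$. By \eqref{rho}, the expected number of units in all cells with $Z_j\le2\rho$ is at most $C\nB(\delta^a+h^p)\rho^b\to0$. We may therefore restrict attention to $R=(2\rho,\infty)^{N_l}$.

On $R$, $f$ extends analytically to complex $\xi$ with $|\xi|\le\rho$. For $z>2\rho$ and $u=u_1+iu_2$ with $|u|\le\rho$,
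\[
|g_0(z+u)|=g_0(z+u_1)\Big\{1+\frac{u_2^2}{(z+u_1)^2}\Big\}^{(b-1)/2}\le g_0(z+u_1)\Big\{1+\frac{C\rho^2}{(z+u_1)^2}\Big\}.
\]
Since $\rho^2\int_\rho^\infty g_0(z)z^{-2}dz\le C\rho^{b_*}\log(1/\rho)$, it follows that
\[
\int_R|f(\boldsymbol z;\xi)|\,d\boldsymbol z\le B_l:=\{1+C\rho^{b_*}\log(1/\rho)\}^{N_l}\qquad(|\xi|\le\rho).
\]
By Cauchy's formula, the $i$th Taylor coefficient of $f$ in $\xi$ has $L^1(R)$ norm at most $B_l\rho^{-i}$. The terms with $i\le k$ cancel between the priors. Hence the $L^1(R)$ distance between the two mixtures in this cell is at most
\[
2B_l\sum_{i>k}\{(k+3)\delta/\rho\}^i\le CB_l\,\delta^{\iota(k+1)}.
\]
The count $N_l$ is binomial with mean at most $\nB h^p$, so $\mathbb EB_l\le2$ for small $\delta$, by \eqref{rho}. Summing over cells, the total variation distance is at most $CM\delta^{\iota(k+1)}+o(1)$. This tends to zero in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band}]
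Since $\bH$ and $\bG$ are log-concave, the inequalities in \eqref{Dt} define a convex set of triples $(u,\log v,\log w)$. Its projection is convex, so $D_t$ is convex in the coordinates $(\log v,\log w)$. Write \eqref{Phi} in these coordinates, with $q=e^y$. The Jacobian $vw$ is log-linear. Each of the two factors is the positive part of a concave function of $(y,\log v,\log w)$. The integrand is therefore jointly log-concave. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $y\mapsto\log\Phi_t(e^y)$ is concave.

Work on the event where \eqref{twosided} holds. We may assume $\hS_5(t)>0$, which forces $\tA,\tB<1$. Then $\Phi_t(3)\le\hS(t)$ and $\Phi_t(4)\ge\hS_5(t)>0$. Let $q_0=1/(4n^2)$, so that $\ell=\log(3/q_0)/\log(4/3)$. A concave function lies below the extension of any chord. Hence
\[
\Phi_t(q_0)\le\Phi_t(3)\Big\{\frac{\Phi_t(3)}{\Phi_t(4)}\Big\}^\ell\le\hS(t)\Big\{\frac{\hS(t)}{\hS_5(t)}\Big\}^\ell.
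\]
By \eqref{Phi}, $S(t)-\Phi_t(q_0)\le2q_0(\tA+\tB)\le n^{-2}$. Thus $S(t)\le\widehat U(t)$, and the lower limit comes from Theorem~\ref{th:upper}.

For the width, let $E=\E_t(\tA,\tB)\le1/(14\ell)$. By \eqref{Philow} and \eqref{twosided}, we have $(1-3E)S\le\hS\le S$ and $\hS_5\ge(1-7E)S$ at $t$. Also, $(1-7E)^{-\ell}\le1+14\ell E$. By \eqref{floor}, $n^{-2}\le\tA^2\tB^2\le ES(t)$. The width is therefore at most $(14\ell+4)ES(t)\le18\ell ES(t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $t^2\sim2\log(1/\alpha)$, which is of order $\log n$. Let $|t'-t|\le1$. The variable $m(X)-rY$ is independent of $Y$. So, given $Y>t'$, we have $m(X)=rt+O_P(1)$ and $\epsilon=(1-r)t+O_P(1)$. Hence
\begin{equation}\label{ranks}
V=\alpha^{r+o_P(1)},\qquad W=\alpha^{1-r+o_P(1)}\qquad\text{given }Y>t',
\end{equation}
uniformly in $t'$. Thus $\E_{t'}(\tA,\tB)\to0$ if $\tA^2\le\alpha^{r+\iota}$ and $\tB^2\le\alpha^{1-r+\iota}$ for some $\iota>0$. Also,
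\begin{equation}\label{haz}
\log\{S(t+z)/S(t)\}=-\{1+o(1)\}tz\qquad\text{uniformly for }|z|\le2.
\end{equation}
If $\thA<r$ or $\thB<1-r$, then \eqref{ranks} gives $\E_t(\eA,\eB)\to1$. The negative statement in (i) follows from Theorem~\ref{th:lower}.

Consider the linear fit $\hm(x)=\widehat\beta^\top x$. For each unit vector $z$, the set $\{x\in\X:z^\top x\ge\frac12\sqrt{\log\nB}\}$ has probability $\nB^{-1/8+o(1)}$ under the covariate law of $\B$. Empirical frequencies of these sets are uniformly accurate to $O_P(\nB^{-1/2})$, since they form a Vapnik--Chervonenkis class. So, with probability tending to one, each contains at least $k=\nB^{3/4}$ units, and $|\B_0|\ge\nB/4$. Lemma~\ref{lem}(i) then applies with $\sigma=|\widehat\beta-\beta|\sqrt{\log\nB}$, and $\Omega=O(\sigma)$.

Under ignorable selection, take $e=0$ in that lemma. This gives $\sigma=O(\sqrt{\lambda/k})=o(1/t)$. Lemma~\ref{lem}(ii) and \eqref{haz} then prove (i).

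In general, take $e$ with $\bG(e)=\lambda/k$, so that $e$ is of order $t$. Then $\bG(e-\sigma)\le25\Gamma_0^4\bG(e)$. The normal hazard rate on $[e/2,e]$ is at least a constant times $t$, so $\sigma=O(1/t)$. By Lemma~\ref{lem}(ii) and \eqref{haz}, $\log\{\hS(t')/S(t')\}$ is bounded uniformly in $|t'-t|\le1$. Applying \eqref{haz} again gives $\widehat T(\alpha)-t=O(1/t)$. This proves (ii).

For (iii), choose $r'$ with $r<r'<\min(\thA,\thB)$, and let $\X$ be the centered ball of radius $t\sqrt{r'}$. Then $Q(\X^c)=\alpha^{r'+o(1)}$, and Assumption~\ref{a4} holds with $\kappa=\alpha^{r'+o(1)}$. Since $\Delta_G(\delta)\ge c\delta$ for $\delta\le1$, Theorem~\ref{th:holder} gives $\Omega\le\alpha^{c'}$ for some $c'>0$, with probability tending to one. Consistency follows as before.

If $\thB<r$, choose $r'\in(\thB,r)$ and put $z=\beta/|\beta|$. Lower $m$ smoothly, by zero where $z^\top x\le t\sqrt{r'}$ and by a small constant $c$ where $z^\top x\ge t\sqrt{r'}+1$. The new function is in $\mathcal H(s,L)$. With probability tending to one, it agrees with $m$ at every covariate in $\B$. Given $Y>t$, however, $z^\top X=t\sqrt r+O_P(1)$. The new tail probability is therefore at most $S(t+c)+o\{S(t)\}=o\{S(t)\}$. No estimator can be relatively consistent under both functions.
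\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ls}]
For (i), $\sqrt{\nB}(\widehat\beta-1)$ is asymptotically standard normal. So $\widehat\beta-1\ge\nB^{-1/2}$ with limiting probability above $0.15$. The sum of the $i$th fitted value and the $j$th residual is $X_i+\epsilon_j+(\widehat\beta-1)(X_i-X_j)$. On that event, it exceeds $2$ whenever $X_j<1/4$ and both $X_i$ and $\epsilon_j$ exceed $1-\nB^{-1/2}/8$. Such pairs form a fraction $\{1+o_P(1)\}/(256\nB)$ of all pairs.

For the proposed estimator, Assumption~\ref{a3} holds with $\X=[0,1]$ and $K=3$, with probability tending to one. For $1\le t<2$, $D_t$ is the triangle $\{v+w<2-t\}$, so $\E_t\le Cn^{-1/2}S(t)^{-1/4}$. The same bound is immediate for $t<1$. Theorem~\ref{th:upper} gives the claim.

For (ii), write $X=\beta Y+X^\perp$. Here $X^\perp$ is independent of $Y$ and has covariance $I-\beta\beta^\top$, both in the population and in $\B$. In $\B$, $Y$ has second moment one and nonzero mean, so its variance $\varsigma$ lies in $(0,1)$. Hence
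\[
\widehat\beta=\omega\beta+O_P(\nB^{-1/2}),\qquad\omega=\frac{\varsigma}{1-r+\varsigma r}\in(0,1).
\]
Since $\max|X|=O_P(\sqrt{\log n})$ over both samples, all pair sums are within $o_P(1)$ of $\omega\beta^\top X_i+(1-\omega)\beta^\top X_j+\epsilon_j$. The density of this variable is at most $\Gamma_0$ times a centered normal density with variance $v=1-2\omega(1-\omega)r<1$. Markov's inequality gives $\hS_\text{LS}(t)=O_P[\exp\{-(t-1)^2/(2v)\}]$, which is $O_P(\alpha^{1+c})$ for any $c<1/v-1$.
\end{proof}

\end{document}
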